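# Large-sample limit of classical and quantum marginal Fisher analysis

Claude

*Autonomous unpublished manuscript*

The speedup of quantum marginal Fisher analysis (QMFA) is stated for a growing number of samples $N$, with fixed numbers $k_1$ of neighbors and $k_2$ of marginal pairs. We ask which projection marginal Fisher analysis (MFA) computes in this regime, and we answer for smooth overlapping classes in any fixed dimension $M\ge5$. The limit does not depend on where the classes are located. For Gaussian classes with a common covariance, it is the subspace of *largest* within-class variance, although MFA is designed to make the classes compact. When $k_2$ grows, the limit changes at $k_2\asymp N^{4/(M+4)}$, $N^{4/M}$ and $N$, and it is uniformly random between the first two thresholds. For generic Gaussian classes, no choice of $k_2=o(N^2)$ recovers the Fisher direction. Finally, we show that the limited precision of the distance estimates in QMFA can change the limit for the better. There are problems on which the classification error after exact MFA tends to $1/2$, while the error after fixed-precision QMFA is arbitrarily small.

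**Keywords:** quantum machine learning, dimensionality reduction, marginal Fisher analysis, nearest-neighbor graph, phase transition

## 1. Introduction

Quantum algorithms have been developed for many dimensionality reduction methods, including principal component analysis and linear discriminant analysis.[1,2] Their advantages are asymptotic in the size of the dataset. It is therefore important to know what the accelerated method returns when the dataset is large.

Marginal Fisher analysis (MFA)[3] compares two graphs. The intrinsic graph links each sample to its $k_1$ nearest neighbors in its own class, and the penalty graph links the $k_2$ closest pairs across classes. Li, Song, Qin, Li and Gao[4] recently gave a quantum algorithm for MFA (QMFA), whose cost grows as $N^{3/2}$ when $k_1$ and $k_2$ are treated as constants. They also observed numerically that injecting errors like those of QMFA can improve the classification accuracy. This suggests a question: what does MFA converge to as $N\to\infty$, and does QMFA converge to the same thing?

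Known limit theorems do not settle this. First-order laws for neighborhood graphs and their Laplacians[5–7] lead to scatter matrices that are multiples of the identity, so all projections are tied. Second-order expansions are known for scalar quantities, such as nearest-neighbor risks,[8,9] entropy estimates[10] and two-sample statistics.[11] Limit laws for short interpoint distances go back to Refs. [12,13], and a different degenerate limit of a graph method was found in Ref. [14]. We use the local expansion and counting techniques of these works. To our knowledge, the second-order matrices that break the tie in MFA have not been determined before.

In this paper, we compute these matrices and obtain the limit of the projection. The main step concerns a sign. For every $k_1$ and every $M\ge5$, the intrinsic graph of a Gaussian class has more scatter along the narrow axes of the class than along its wide axes. The sign is reversed if only mutual neighbors are linked. We then treat QMFA, which reproduces exact MFA at high precision and has a different limit at fixed precision.

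Section 2 fixes the model. Section 3 gives the limit of MFA, Section 4 gives that of QMFA, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Marginal Fisher analysis

There are two classes, each with $n=N/2$ samples in $\mathbb R^M$. Let $\mathcal N_{k_1}(i)$ be the list of the $k_1$ nearest neighbors of $x_i$ in its class. The intrinsic graph joins $i$ and $j$ if $i\in\mathcal N_{k_1}(j)$ *or* $j\in\mathcal N_{k_1}(i)$. We call this the standard rule and use it unless stated otherwise. Replacing "or" by "and" gives the *mutual rule*. The penalty graph consists of the $k_2$ closest pairs from different classes.

With $z_{ij}=x_i-x_j$, the two scatter matrices are

$$A=X^{\mathrm T}LX=\sum_{\text{intrinsic edges}}z_{ij}z_{ij}^{\mathrm T},\qquad B=X^{\mathrm T}L^{\mathrm P}X=\sum_{\text{penalty edges}}z_{ij}z_{ij}^{\mathrm T},\tag{1}$$

where $X$ is the data matrix and $L,L^{\mathrm P}$ are the graph Laplacians. As in Ref. [4], MFA solves the generalized eigenvalue problem (GEP)

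$$Au=\lambda(B+\mu I)u.\tag{2}$$

Let $\mathcal U_n$ be the span of the eigenvectors of its $m$ smallest eigenvalues. Throughout, $M\ge5$, $1\le m<M$, $k_1\ge1$ and $\mu>0$ are fixed, and the data are not rescaled with $n$.

### 2.2. Data model and notation

**Definition 1** (regular density) A density $p$ is regular if it is positive and $C^3$, and for some constant $C$,

$$p(x)\le Ce^{-\|x\|/C},\qquad |\partial^\alpha p(x)|\le C(1+\|x\|)^Cp(x)\quad(|\alpha|\le3).$$

Every finite mixture of nondegenerate Gaussians is regular. We assume that the samples are independent, with regular class densities $p_1,p_2$. The difference of two samples from different classes has density $f(z)=\int p_1(x+z)p_2(x)\,\mathrm dx$. Define

$$J=\frac{\sum_c\int p_c^{1-4/M}\,\nabla\log p_c\,(\nabla\log p_c)^{\mathrm T}}{\sum_c\int p_c^{1-2/M}},\qquad H=\frac{\nabla^2f(0)}{f(0)},\tag{3}$$

where $\nabla^2$ is the Hessian. Translating either class leaves $J$ unchanged.

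Let $V$ be the volume of the unit ball. For a symmetric matrix $Y$, write $Y^\circ=Y-(\operatorname{Tr}Y/M)I$, and call $\mathcal E(Y)=MY^\circ/\operatorname{Tr}Y$ its *anisotropy*. For $\theta$ uniform on the unit sphere,

$$\mathbb E\big[(\theta\theta^{\mathrm T})^\circ\,\theta^{\mathrm T}Y\theta\big]=\frac{2}{M(M+2)}Y^\circ.\tag{4}$$

We write $\mathrm{Top}_m(Y)$ for the span of the eigenvectors of the $m$ largest eigenvalues of $Y$. Statements involving it assume that the $m$-th and $(m+1)$-th eigenvalues differ. The symbol $\Rightarrow$ denotes convergence in distribution, $O_P$ and $o_P$ are orders in probability, and $a\ll b$ means $a=o(b)$.

**Lemma 1** (nearly scalar GEP) Let $P_n,Q_n$ be random symmetric matrices with positive traces and anisotropies $O_P(t_n)$, where $0<t_n\to0$. Suppose that $(\mathcal E(Q_n)-\mathcal E(P_n))/t_n\Rightarrow D$. Then the span of the $m$ lowest eigenvectors of $P_nu=\lambda Q_nu$ converges in distribution to $\mathrm{Top}_m(D)$.

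**Proof** Put $S=(I+\mathcal E(Q_n))^{-1/2}=I+o_P(1)$. Up to a positive scalar, the substitution $u=Sv$ gives the ordinary eigenvalue problem of

$$S(I+\mathcal E(P_n))S=I-\big(\mathcal E(Q_n)-\mathcal E(P_n)\big)+O_P(t_n^2).$$

The map $\mathrm{Top}_m$ is continuous where it is defined. ∎

## 3. Limit of marginal Fisher analysis

### 3.1. Intrinsic graph

**Lemma 2** (anisotropy of the intrinsic graph) There is a constant $\kappa$, depending only on $M$, $k_1$ and the rule, such that

$$\mathcal E(A)=n^{-2/M}\big(\kappa J^\circ+o_P(1)\big).\tag{5}$$

For the standard rule $\kappa>0$, and for the mutual rule $\kappa<0$.

The proof is in Appendix A. Informally, the neighbors of $x$ favor the directions in which $p$ is convex at $x$. Since $\int\nabla^2p=0$, this preference would average out if all edges had the same length. However, edges are longer in the tails, where a Gaussian density is most convex along its narrow axes.

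### 3.2. Penalty graph

Define the length scale $\rho$ of the penalty edges, and their weight $\beta$ relative to the regularizer, by

$$n^2f(0)V\rho^M=k_2,\qquad \beta=\frac{k_2\rho^2}{k_2\rho^2+(M+2)\mu}.\tag{6}$$

**Lemma 3** (anisotropy of the penalty graph) If $1\le k_2=o(n^2)$, then

$$\mathcal E(B+\mu I)=\beta\Big[\frac{\rho^2}{M+4}H^\circ+o_P(\rho^2)+O_P\big(k_2^{-1/2}+n^{-1/2}\big)\Big].\tag{7}$$

If also $k_2\to\infty$ and $k_2=O(n^{4/M})$, then $\beta^{-1}\sqrt{k_2}\,\mathcal E(B+\mu I)\Rightarrow G$. Here $G$ has a nondegenerate, rotation-invariant Gaussian law on the traceless symmetric matrices.

The proof is in Appendix B.

### 3.3. The projection

**Theorem 1** (limit of MFA) For either rule and $k_2=o(n^2)$, the following hold.

(i) If $k_2\ll n^{4/(M+4)}$ or $n^{4/M}\ll k_2\ll n$, then $\mathcal U_n\to\mathrm{Top}_m(-\kappa J)$ in probability.

(ii) If $n^{4/(M+4)}\ll k_2\ll n^{4/M}$, then $\mathcal U_n$ converges in distribution to a uniformly random $m$-dimensional subspace.

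(iii) If $k_2/n\to\tau\in(0,\infty]$, then, in probability,

$$\mathcal U_n\to\mathrm{Top}_m\Big(H-(M+4)\,\kappa\,\big(Vf(0)/\tau\big)^{2/M}J\Big).\tag{8}$$

**Proof** By Lemmas 2 and 3, three scales compete in $\mathcal E(B+\mu I)-\mathcal E(A)$:

$$t_J=n^{-2/M},\qquad t_H=\beta\rho^2,\qquad t_G=\beta k_2^{-1/2}.$$

All three tend to zero. The term $n^{-1/2}$ is $o(t_J)$ because $M>4$. Equation (6) gives

$$\frac{t_H}{t_J}=\beta\Big(\frac{k_2}{nVf(0)}\Big)^{2/M},\qquad 
\frac{t_G}{t_J}\asymp\min\Big\{\Big(\frac{k_2}{n^{4/(M+4)}}\Big)^{\frac{M+4}{2M}},\ \Big(\frac{n^{4/M}}{k_2}\Big)^{\frac12}\Big\}.$$

Thus $t_J$ dominates in case (i). In case (ii), $t_G$ dominates, and $\mathrm{Top}_m(G)$ is uniform by rotation invariance. In case (iii), $\beta\to1$ and $t_G=o(t_J)$. Lemma 1 gives all three conclusions. ∎

If $k_2$ is asymptotic to a positive multiple of $n^{4/(M+4)}$ or $n^{4/M}$, the same proof gives the limit $\mathrm{Top}_m(cG-\kappa J^\circ)$ for some $c>0$.

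For fixed $k_2$, case (i) also holds for any fixed number of classes of size $n$, and for the enhanced and multiple variants of MFA treated in Ref. [4]. Indeed, Lemma 2 is proved class by class. In every variant, a penalty edge is no longer than the $k_2$-th shortest distance between some two classes. Hence $\|B\|=O_P(n^{-4/M})$, which is negligible.

### 3.4. Gaussian classes

Let the classes be Gaussian with common covariance $\Sigma$ and mean difference $\delta\ne0$. The Bayes-optimal projection is the Fisher direction $w=\Sigma^{-1}\delta$. Put $\Delta^2=\delta^{\mathrm T}\Sigma^{-1}\delta$. Gaussian integration gives, with $c_M>0$,

$$J=c_M(\det\Sigma)^{1/M}\Sigma^{-1},\qquad 4H=ww^{\mathrm T}-2\Sigma^{-1},\qquad f(0)=\frac{e^{-\Delta^2/4}}{(4\pi)^{M/2}\sqrt{\det\Sigma}}.$$

The limit in Eq. (8) is therefore

$$\mathrm{Top}_m\big(ww^{\mathrm T}-\gamma\Sigma^{-1}\big),\qquad \gamma=2+c_*\big(\tau e^{\Delta^2/4}\big)^{-2/M}.\tag{9}$$

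The constant $c_*$ depends only on $M$, $k_1$ and the rule, and it has the sign of $\kappa$. Table 1 collects the limits.

**Table 1.** Limit of standard MFA for Gaussian classes with a common covariance.

| Number of marginal pairs | Limit of $\mathcal U_n$ | Involves $\delta$ |
|---|---|---|
| $k_2\ll n^{4/(M+4)}$ | $\mathrm{Top}_m(\Sigma)$ | no |
| $n^{4/(M+4)}\ll k_2\ll n^{4/M}$ | uniformly random | no |
| $n^{4/M}\ll k_2\ll n$ | $\mathrm{Top}_m(\Sigma)$ | no |
| $k_2\sim\tau n$ | Eq. (9) with $\gamma>2$ | yes |
| $n\ll k_2\ll n^2$ | Eq. (9) with $\gamma=2$ | yes |

**Corollary 1** (Gaussian classes)

(i) For fixed $k_2$, standard MFA converges to the $m$-dimensional subspace of largest within-class variance, whatever $\delta$ is.

(ii) Suppose that $\Sigma$ has distinct eigenvalues and $\delta$ is orthogonal to none of its eigenvectors. Then there is no $m<M$ and no sequence $k_2=o(n^2)$ for which, under the standard rule, the angle between $w$ and $\mathcal U_n$ tends to zero in probability.

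(iii) Under the mutual rule with $m=1$, MFA converges to the Fisher direction if $k_2/n\to(|c_*|/2)^{M/2}e^{-\Delta^2/4}$.

**Proof** Part (i) follows from $\mathrm{Top}_m(-\Sigma^{-1})=\mathrm{Top}_m(\Sigma)$. Part (iii) is the case $\gamma=0$ of Eq. (9).

For (ii), pass to a subsequence covered by Theorem 1 or by one of the two boundary cases. Then Lemma 1 applies with a matrix $D$ of one of three types, up to scaling and adding a multiple of $I$. It equals $-\Sigma^{-1}$, or it equals $ww^{\mathrm T}-\gamma\Sigma^{-1}$ with $\gamma\ge2$, or it has a density on the traceless symmetric matrices.

In each case $w,Dw,\dots,D^{M-1}w$ span $\mathbb R^M$ almost surely. For the first type this is the hypothesis. For the second, these vectors have the same span as for the first. For the third, their determinant is a nonzero polynomial in $D$. Hence $D$ has distinct eigenvalues, and no proper invariant subspace of $D$ contains $w$. ∎

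## 4. Limit of quantum marginal Fisher analysis

QMFA builds its graphs by running quantum minimum search[15] on estimates $\hat d_{ij}\ge0$ of the squared distances. Theorem 2 of Ref. [4] provides

$$\big|\hat d_{ij}-\|z_{ij}\|^2\big|\le\varepsilon.\tag{10}$$

There is one search for each sample in the intrinsic graph, and one for each class in the penalty graph. We assume that the searches succeed and that the GEP is solved exactly. Ties are broken uniformly, and independently between searches, as happens when a search treats all indices symmetrically.

At fixed $\varepsilon$, Eq. (10) alone does not determine the limit. We use the following model.

**Definition 2** (zero profile) The estimates have zero profile $K$ if they satisfy Eq. (10), are independent given the data, and obey $\Pr[\hat d_{ij}=0\mid X]=K(\|z_{ij}\|^2/\varepsilon)$. Here $K$ is a fixed function, supported in $[0,1]$, that is not almost everywhere zero.

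One example is rounding down to a multiple of $\varepsilon$. Another is adding uniform noise in $[-\varepsilon,\varepsilon]$ and replacing negative values by zero. In this section $A$, $B$ and $\mathcal U_n$ refer to the graphs built by QMFA.

**Theorem 2** (limit of QMFA) Let $k_2$ be fixed.

(i) If $\varepsilon=o(n^{-4/M})$, then $\mathcal U_n\to\mathrm{Top}_m(-J)$ in probability, for arbitrary errors obeying Eq. (10).

(ii) If $\varepsilon$ is fixed and the estimates have zero profile $K$, then

$$\Big(\frac{A}{nk_1},\,B\Big)\Rightarrow\Big(A_\varepsilon,\ \sum_{l=1}^{2k_2}Z_lZ_l^{\mathrm T}\Big).$$

The $Z_l$ are independent with density proportional to $K(\|z\|^2/\varepsilon)f(z)$, and

$$A_\varepsilon=\sum_c\int p_c(x)\,\frac{\int zz^{\mathrm T}K(\|z\|^2/\varepsilon)\,p_c(x+z)\,\mathrm dz}{\int K(\|z\|^2/\varepsilon)\,p_c(x+z)\,\mathrm dz}\,\mathrm dx.\tag{11}$$

(iii) In the setting of (ii), take the Gaussian classes of Subsection 3.4 and $m=1$. Fix $\Sigma$ and $\eta>0$. For every sufficiently small $\varepsilon$ there is $\Delta_0$ such that, whenever $\Delta\ge\Delta_0$,

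$$\liminf_{n\to\infty}\Pr\big[\angle(w,\mathcal U_n)<\eta\big]\ge1-\eta.$$

The proof is in Appendix C. The order of the parameters in (iii) matters. If $\delta$ is fixed and $\varepsilon\to0$ after $n\to\infty$, the direction becomes uniformly random, as Appendix C also shows.

**Corollary 2** (distance errors can help) Fix $k_1,k_2,\mu,K$ and $\eta>0$, and let $m=1$. There are two Gaussian classes and a precision $\varepsilon$ with the following property. The best classification error after exact MFA tends to $1/2$ in probability. After QMFA it is below $\eta$ with probability at least $1-\eta$, for all large $n$.

**Proof** The best error after projection on $u$ is $\Phi\big(-|u^{\mathrm T}\delta|/(2\sqrt{u^{\mathrm T}\Sigma u})\big)$, where $\Phi$ is the standard normal distribution function. Choose $\Sigma$ with a simple largest eigenvalue, and $\delta$ orthogonal to the corresponding eigenvector. Corollary 1(i) gives the first claim.

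For unit $u$ at a sufficiently small angle to $w$, we have $|u^{\mathrm T}\delta|=|u^{\mathrm T}\Sigma w|\ge c\Delta$, where $c>0$ depends only on $\Sigma$. The second claim follows from Theorem 2(iii) with $\Delta$ large. ∎

This benefit comes from the errors alone, so a classical algorithm with the same errors would share it.

## 5. Conclusion

We have determined the large-sample limit of MFA for regular classes. With the constant graph parameters used in the analysis of QMFA, exact MFA ignores the positions of the classes. For Gaussian classes with a common covariance, it maximizes the within-class variance. The direction of the mean difference enters only when the number of marginal pairs reaches the order of $N$. Mutual neighbors with a tuned $k_2$ recover the Fisher direction, and fixed-precision distances approximate it for well-separated classes.

These results keep $M$ and $k_1$ fixed, and the expansion parameter $n^{-2/M}$ decays slowly when $M$ is large. They therefore give no quantitative account of the 64-dimensional experiment in Ref. [4]. Joint growth of $M$ and $N$, growing $k_1$, and precisions between $n^{-4/M}$ and a constant remain open.

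## Appendix A: Proof of Lemma 2

Consider one class with density $p$. Put $k=k_1$ and $s=4/M$, so that $1-s\ge1/5$. The notation $\tilde O$ hides powers of $\log n$.

Besides the standard and mutual scatters, consider the directed scatter, which counts a pair once for each endpoint that lists the other. Then $A_{\rm or}=A_{\rm dir}-A_{\rm and}$. For each of the three, we show that

$$\mathbb E\operatorname{Tr}A=(a+o(1))\,n^{1-2/M}\!\int p^{1-2/M},\qquad \mathbb EA^\circ=n^{1-s}\big(bJ_p^\circ+o(1)\big),\tag{A1}$$

where $J_p=\int p^{-1-s}\nabla p\,\nabla p^{\mathrm T}$, and the constants $a>0$ and $b$ do not depend on $p$. We also show that the entries of $A$ have variance $\tilde O(n^{1-s})$. Summing over the classes then gives Eq. (5) with $\kappa=Mb/a$.

**(i) Truncation**

Let $R_i$ be the distance from $x_i$ to its $(k+1)$-th nearest neighbor. Call $x_i$ *dense* if $p(x_i)\ge2n^{-9/10}$. On $\|x\|\le\log^2n$, regularity implies that $p$ changes by a factor of at most 2 over distances $n^{-\Omega(1)}$.

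By the tail bound on $p$ and the Chernoff bound, the following hold outside an event of probability $n^{-\omega(1)}$:

- every sample has $\|x_i\|\le\log^2n$;
- every dense sample has $np(x_i)VR_i^M\le\frac12\log^2n$.

All moments of $p$ are finite, so the exceptional event contributes $o(1)$ to the expectations below, by the Cauchy–Schwarz inequality. The expected number of samples in $\|x\|\le\log^2n$ that are not dense is $\tilde O(n^{1/10})$, and they have $R_i=\tilde O(1)$. Since $\int p^{1-s}<\infty$,

$$\mathbb E\sum_iR_i^4=\tilde O(n^{1-s}).\tag{A2}$$

Write a pair of points as $x\pm r\theta/2$ with $\|\theta\|=1$, and put $t=np(x)Vr^M$. Call the pair *good* if $p(x)\ge n^{-9/10}$ and $t\le\log^2n$. This condition does not involve $\theta$, and it implies $r=\tilde O(n^{-1/(10M)})$.

Outside the exceptional event, every edge listed by a dense sample is good. The other edges therefore contribute $\tilde O(n^{1/10})=o(n^{1-s})$ to $\mathbb EA$.

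**(ii) Variance**

Let $A^{(i)}$ be the scatter after deleting $x_i$. Each sample that listed $x_i$ replaces it by its $(k+1)$-th neighbor, and the other remaining lists do not change. Hence

$$\|A-A^{(i)}\|\le kR_i^2+2\sum_{j:\,i\in\mathcal N_k(j)}R_j^2.$$

By Stone's lemma,[16] a point lies in at most $C_Mk$ lists. Thus $\sum_i\|A-A^{(i)}\|^2=O(\sum_jR_j^4)$. The Efron–Stein inequality[17] bounds the variance of each entry of $A$ by $\sum_i\mathbb E\|A-A^{(i)}\|^2$, which is $\tilde O(n^{1-s})$ by Eq. (A2).

**(iii) Expansion**

For a good pair, let $S_\pm$ be the balls of radius $r$ about its endpoints, and let $S_0=S_+\cap S_-$. An endpoint lists the other exactly when its ball contains fewer than $k$ of the remaining samples.

Put $t_\nu=n\int_{S_\nu}p$ for $\nu\in\{+,-,0\}$. Let $N_0,N_+,N_-$ be independent Poisson variables with means $t_0$, $t_+-t_0$ and $t_--t_0$. Poisson approximation of the counts in the three disjoint regions has total variation error $O((t+t^2)/n)=\tilde O(1/n)$. Up to this error, the expected weight of the pair is $F(t_+,t_-,t_0)$, where

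$$F_{\rm dir}=Q_k(t_+)+Q_k(t_-),\qquad F_{\rm and}=\Pr[N_0+N_+<k,\ N_0+N_-<k],$$

$F_{\rm or}=F_{\rm dir}-F_{\rm and}$, and $Q_j(t)=e^{-t}\sum_{i<j}t^i/i!$. Each $F$ is symmetric in $t_+$ and $t_-$. Its derivatives are bounded, because differentiation in a Poisson mean takes a finite difference inside the expectation.

Set $g=\theta^{\mathrm T}\nabla p(x)/p(x)$ and $h=\theta^{\mathrm T}\nabla^2p(x)\theta/p(x)$. Write $\simeq$ for equality up to $\tilde O(r^3)$ and terms of order $r^2$ that do not depend on $\theta$. Taylor's formula gives

$$\frac{p(x+r\theta/2)\,p(x-r\theta/2)}{p(x)^2}\simeq1+\frac{r^2}{4}(h-g^2),$$

$$t_\pm\simeq t\Big(1\pm\frac{rg}{2}+\frac{r^2h}{8}\Big),\qquad t_0\simeq t\,(\ell-\sigma r^2h).$$

The constants come from the unit lens $\Lambda=\{y:\|y\|^2+|y_1|\le3/4\}$:

$$\ell=\frac{|\Lambda|}{V},\qquad \sigma=\frac1{2V}\int_\Lambda(y_2^2-y_1^2)\,\mathrm dy.$$

If $y\in\Lambda$ and $|y_1|>|y_2|$, exchanging these two coordinates keeps $y$ in $\Lambda$. Hence $\sigma\ge0$.

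Multiply the density ratio by $F(t_+,t_-,t_0)$. The terms of order $r$ cancel by symmetry, and the product is $\simeq F+r^2(hF_1+g^2F_2)$, where

$$F_1=\frac F4+\frac t8(\partial_++\partial_-)F-\sigma t\,\partial_0F,\qquad F_2=-\frac F4+\frac{t^2}8(\partial_+-\partial_-)^2F.$$

Here and below, $F$ and its derivatives are evaluated at $(t,t,\ell t)$, where they decay exponentially in $t$.

Change variables from $r$ to $t$. The good pairs contribute

$$\frac{n-1}2\int p(x)\int r^2\,\mathbb E_\theta\Big[\theta\theta^{\mathrm T}\big(F+r^2(hF_1+g^2F_2)+\cdots\big)\Big]\mathrm dt\,\mathrm dx\tag{A3}$$

to $\mathbb EA$, where $r=(t/(np(x)V))^{1/M}$. Among the omitted terms, those independent of $\theta$ give a multiple of $I$ of size $\tilde O(n^{1-s})$. The Taylor remainder gives $\tilde O(n^{1-s-1/(10M)})$, and the Poisson error gives $\tilde O(n^{-2/M})$.

In the remaining terms, dominated convergence lets us extend the integrals to all $x$ and $t$. Taking the trace gives the first part of Eq. (A1), with $a=\frac12V^{-2/M}\int_0^\infty t^{2/M}F\,\mathrm dt>0$.

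For the traceless part, use Eq. (4) and the integration by parts $\int p^{-s}\nabla^2p=sJ_p$. This gives the second part of Eq. (A1), with

$$b=\frac{V^{-s}}{M(M+2)}\int_0^\infty t^s\,\Psi(t)\,\mathrm dt,$$

$$\Psi=sF_1+F_2=-\frac{1-s}4F+\frac{st}8(\partial_++\partial_-)F-s\sigma t\,\partial_0F+\frac{t^2}8(\partial_+-\partial_-)^2F.\tag{A4}$$

**(iv) Signs**

For the directed scatter, $\Psi=-\frac{1-s}2Q_k+\frac s4tQ_k'+\frac14t^2Q_k''$. Integration by parts yields

$$\int_0^\infty t^s\Psi=\Big[-\frac{1-s}2-\frac{s(s+1)}4+\frac{(s+1)(s+2)}4\Big]\int_0^\infty t^sQ_k=s\int_0^\infty t^sQ_k>0.$$

For the mutual scatter, the first term of Eq. (A4) is strictly negative. We check that the other three are nonpositive.

First, $\partial_\pm F_{\rm and}\le0$, since additional points can only destroy the edge. Second, the finite-difference rule gives

$$\partial_0F_{\rm and}=\Pr[N_0+N_+=N_0+N_-=k-1]\ge0.$$

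Third, conditioning on $N_0$ gives

$$(\partial_+-\partial_-)^2F_{\rm and}=2\sum_{j=1}^{k}\Pr[N_0=k-j]\,\big(Q_jQ_j''-Q_j'^2\big)\big((1-\ell)t\big).$$

This is nonpositive because $Q_j$ is log-concave. Indeed, $-Q_j/Q_j'=\sum_{i<j}\frac{(j-1)!}{i!}t^{\,i-j+1}$ is nonincreasing in $t$.

Therefore $b_{\rm and}<0$ and $b_{\rm or}=b_{\rm dir}-b_{\rm and}>0$. ∎

## Appendix B: Proof of Lemma 3

Put $k=k_2$, and denote the samples of the two classes by $x_i$ and $y_j$. For $t=o(n^2)$, define $r_t$ by $n^2\int_{\|z\|\le r_t}f=t$, so that $r_k\sim\rho$. Let $C(t)$ and $B(t)$ be the number and the scatter of the between-class pairs of length at most $r_t$.

**(i) Expansion**

Let $|\phi|\le1$ be supported on a set $S$ near the origin with $n^2\int_Sf=t$. Since $f(0)>0$, we have $|S|=O(t/n^2)$. Only pairs sharing a sample are dependent, and the densities are bounded. Hence

$$\operatorname{Var}\sum_{i,j}\phi(x_i-y_j)=O(t+n^3|S|^2)=O(t+t^2/n).\tag{B1}$$

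By Chebyshev's inequality, the $k$-th shortest distance is $O_P(\rho)$, and $C(k)-k=O_P(\sqrt k+k/\sqrt n)$. The matrices $B$ and $B(k)$ differ by $|C(k)-k|$ pairs. Applying Eq. (B1) also to $B(k)$ gives

$$B=\mathbb EB(k)+O_P\big(\rho^2(\sqrt k+k/\sqrt n)\big).$$

Expanding $f$ at the origin and using Eq. (4), we obtain

$$\frac{\operatorname{Tr}\mathbb EB(k)}M\sim\frac{k\rho^2}{M+2},\qquad \mathbb EB(k)^\circ=\frac{k\rho^4}{(M+2)(M+4)}\big(H^\circ+o(1)\big).$$

Moreover, $\rho^2\sqrt k/(k\rho^2+\mu)\le\rho/(2\sqrt\mu)\to0$. Thus $\mu+\operatorname{Tr}B/M=(1+o_P(1))\big(\mu+k\rho^2/(M+2)\big)$. Dividing $B^\circ$ by this quantity proves Eq. (7).

**(ii) Gaussian limit**

Now let $k\to\infty$ with $k=O(n^{4/M})$. Then $k=o(n)$ and $k\rho^4\to0$.

We first replace $B$ by $B(k)$. Fix a large $c$ and a small $\zeta>0$. By Eq. (B1), the $k$-th shortest distance lies between $r_{k-c\sqrt k}$ and $r_{k+c\sqrt k}$ with probability $1-O(c^{-2})$.

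Cover this range of $t$ by a grid of spacing $\zeta\sqrt k$. With probability tending to one, each cell contains at most $2\zeta\sqrt k$ pairs. At each grid point, $B(t)^\circ-B(k)^\circ$ has mean $O(\rho^4\sqrt k)$ and standard deviation $O(\rho^2k^{1/4})$. Since $c$ and $\zeta$ are arbitrary, $B^\circ-B(k)^\circ=o_P(\rho^2\sqrt k)$.

Next put $\phi(z)=\rho^{-2}(zz^{\mathrm T})^\circ\mathbf 1[\|z\|\le r_k]$. Then $\rho^{-2}B(k)^\circ=\sum_i\xi_i$, where $\xi_i=\sum_j\phi(x_i-y_j)$. Given the $y_j$, the $\xi_i$ are independent and identically distributed.

Taylor expansion of $p_1$ gives $\mathbb E[\phi(x_i-y_j)\mid y_j]=O(\rho^{M+2})$ uniformly. The conditional mean of $\sum_i\xi_i$ is therefore $O(k\rho^2)=o(\sqrt k)$.

In the sum of the conditional second moments of the $\xi_i$, the terms with equal indices $j$ give

$$n\sum_jp_1(y_j)\int\phi\otimes\phi+O(k\rho)=k\,(\Gamma+o_P(1)).$$

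Here we used $n^{-1}\sum_jp_1(y_j)\to f(0)$, and $\Gamma$ is the covariance of $(vv^{\mathrm T})^\circ$ for $v$ uniform in the unit ball. The terms with unequal indices have expected size $O(n^3\rho^{2M})=O(k^2/n)=o(k)$.

Finally, given $x_i$, the number of nonzero terms in $\xi_i$ is binomial with mean $O(k/n)$. Hence $\sum_i\mathbb E\|\xi_i\|^3=O(k)=o(k^{3/2})$. Lyapunov's theorem, applied conditionally, gives $k^{-1/2}\sum_i\xi_i\Rightarrow\mathcal N(0,\Gamma)$. The form $\Gamma$ is rotation invariant and nondegenerate on the traceless symmetric matrices. The lemma follows with $G\sim\mathcal N(0,(M+2)^2\Gamma)$. ∎

## Appendix C: Proof of Theorem 2

Let $\bar R_i$ be the distance from $x_i$ to its $k_1$-th nearest neighbor. By Eq. (10), every neighbor that QMFA selects for $x_i$ has squared distance at most $\bar R_i^2+2\varepsilon$.

**(i) High precision**

The list of $x_i$ can differ from the exact list only if $R_i^2-\bar R_i^2\le2\varepsilon$. It then changes $A$ by $O(\bar R_i^2+\varepsilon)$.

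Apply the truncation of Appendix A. Condition on a dense $x_i$ and on a value of $\bar R_i$ within the truncation bound. The probability that another sample lies in the relevant shell is $O\big(np(x_i)\,\varepsilon\,(\bar R_i^2+2\varepsilon)^{M/2-1}\big)$. The conditional expected change is therefore

$$O\big(\varepsilon\, np(x_i)(\bar R_i^M+\varepsilon^{M/2})\big).$$

The ball of radius $\bar R_i$ about $x_i$ has expected probability mass $k_1/n$, and $n\varepsilon^{M/2}\to0$. So this bound averages to $O(\varepsilon)$. The total change of $A$ is $O_P(n\varepsilon)+\tilde O_P(n^{1/10})=o_P(n^{1-4/M})$, and Eq. (5) remains valid.

Similarly, $\|B\|=O_P(\rho^2+\varepsilon)=O_P(n^{-4/M})$. Lemma 1 now applies as in Theorem 1(i).

**(ii) Fixed precision**

Consider one class. Let $\xi_i=\sum_jz_{ij}z_{ij}^{\mathrm T}$, summed over the selected list of $x_i$. By Eq. (A2), $\mathbb E\|\xi_i\|^2$ is bounded. Given the data and the estimates, the lists are independent. Hence $n^{-1}\sum_i\xi_i$ differs from its conditional mean by $o_P(1)$.

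Let $T_i$ be the number of samples in the class whose estimated distance from $x_i$ is zero. Given $x_i$, it is binomial with a fixed positive success probability, so $T_i\to\infty$ in probability. When $T_i\ge k_1$, the list is a uniform subset of these samples.

By the law of large numbers, the conditional mean of $\xi_i$ converges in probability to $k_1$ times the ratio in Eq. (11) at $x=x_i$. It also converges in $L^1$, by the second-moment bound. Averaging over $i$ and summing over the classes shows that $A_{\rm dir}/(nk_1)\to A_\varepsilon$ in probability.

For any fixed $T\ge k_1$, the expected number of mutual pairs is at most $nk_1^2/T+nk_1\Pr[T_1<T]$. It is therefore $o(n)$. The total squared length of these pairs is at most $k_1\sum_iR_i^2+o_P(n)=o_P(n)$. Thus $A/(nk_1)\to A_\varepsilon$ as well.

For the penalty graph, fix a Borel set $S$. By Chebyshev's inequality, the fraction of between-class pairs with estimate zero and difference in $S$ converges to $\int_SK(\|z\|^2/\varepsilon)f(z)\,\mathrm dz$. Each of the two searches thus picks $k_2$ pairs uniformly from order $n^2$ pairs with estimate zero. With probability tending to one, the $2k_2$ selected pairs are distinct. Their differences converge jointly to $Z_1,\dots,Z_{2k_2}$.

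**(iii) Gaussian classes**

In Eq. (11), put $z=\sqrt\varepsilon\,y$, where $y$ has density proportional to $K(\|y\|^2)$. Let $v=\nabla\log p_c(x)$, which has law $\mathcal N(0,\Sigma^{-1})$ under $p_c$. For $\varepsilon\le1$ and $\|y\|\le1$,

$$\frac{p_c(x+\sqrt\varepsilon y)}{p_c(x)}=1+\sqrt\varepsilon\,v^{\mathrm T}y+\frac\varepsilon2y^{\mathrm T}(vv^{\mathrm T}-\Sigma^{-1})y+O\big(\varepsilon^{3/2}e^{C\|v\|}\big).$$

The left side is also at least $e^{-C(1+\|v\|)}$. By Eq. (4), the ratio in Eq. (11) therefore has traceless part

$$c\,\varepsilon^2(vv^{\mathrm T}-\Sigma^{-1})^\circ+O\big(\varepsilon^{5/2}e^{C'\|v\|}\big),$$

and trace $\varepsilon\,\mathbb E\|y\|^2+O(\varepsilon^2e^{C'\|v\|})$. The leading traceless term has mean zero. Hence

$$\mathcal E(A_\varepsilon)=O(\varepsilon^{3/2}).\tag{C1}$$

Let $s_K>0$ be the right endpoint of the essential support of $K$. Put $\hat w=w/\|w\|$ and $B_\varepsilon=2k_2s_K\varepsilon\,\hat w\hat w^{\mathrm T}$. Then

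$$\mathcal E(B_\varepsilon+\mu I)=(2k_2s_K/\mu)\,\varepsilon\,(\hat w\hat w^{\mathrm T})^\circ+O(\varepsilon^2).$$

By Eq. (C1) and the proof of Lemma 1, for small $\varepsilon$ the GEP of $(A_\varepsilon,B_\varepsilon+\mu I)$ has a simple lowest eigenvalue, with eigenvector within angle $\eta/2$ of $w$. This holds uniformly in $\hat w$.

Fix such an $\varepsilon$. The density of $Z_l$ is proportional to

$$K(\|z\|^2/\varepsilon)\,e^{w^{\mathrm T}z/2}\,e^{-z^{\mathrm T}\Sigma^{-1}z/4}.$$

On the support of the first factor, the last factor is bounded above and below independently of $\delta$. The first factor is radial, and $w^{\mathrm T}z$ has its unique maximum on that support at $\sqrt{s_K\varepsilon}\,\hat w$. As $\Delta\to\infty$, we have $\|w\|\to\infty$, so $Z_l-\sqrt{s_K\varepsilon}\,\hat w\to0$ in probability, uniformly in $\hat w$.

Hence $\sum_lZ_lZ_l^{\mathrm T}-B_\varepsilon\to0$ in probability, while $A_\varepsilon$ does not depend on $\delta$. Continuity of the simple eigenvector and part (ii) prove (iii).

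If instead $\delta$ is fixed and $\varepsilon\to0$, the vectors $Z_l/\sqrt\varepsilon$ converge to independent copies $y_l$ of $y$. The matrix $\sum_ly_ly_l^{\mathrm T}$ has a rotation-invariant law and almost surely a simple largest eigenvalue. Equation (C1) and Lemma 1 then give a uniformly random direction. ∎
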